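# Early Stopping Versus Every Explicit Penalty for Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Early-stopped gradient descent is usually compared with one explicit regularizer, the ridge penalty. We compare it with all of them. Take any data and any penalty, with no convexity or continuity required, and present the features in a uniformly random orthonormal basis. We prove that penalized least squares is then no better, in any quadratic loss, than ridge regression with a random real tuning parameter. This is an exact finite-sample statement. It follows that the known factor of 1.69 between the risks of gradient flow and ridge holds against every penalty, up to an additive term, for estimation and in-sample prediction. It also follows that every penalty saturates. On one Gaussian regression problem, gradient flow has prediction risk $O(\log^2 n/n)$, while no penalty improves on the order $n^{-1/2}$, even if it is tuned with knowledge of the truth. Lastly, we prove a converse: a penalty that may depend on the feature distribution can be chosen to strictly dominate gradient flow at every signal.

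## 1 INTRODUCTION

One can regularize an estimator by adding a penalty to the training loss, or by running an optimizer on the bare loss and halting it early. A long-standing hope is that the second mechanism is an instance of the first, so that an algorithm can be understood by finding its penalty.

This hope has the most support in least squares. Ali, Kolter and Tibshirani (2019) proved that, for every design matrix, gradient flow at time $t$ has at most 1.69 times the risk of ridge regression at $\lambda=1/t$. They also showed that gradient flow solves a quadratically penalized problem exactly, though the penalty must be rebuilt from each design matrix. In the other direction, ridge can be polynomially worse than gradient flow, an effect known as *saturation*.

Ridge is only one penalty, however. Its failures might be cured by the lasso, by a nonconvex penalty, by weight decay on an overparametrized model, or by a penalty not yet invented. Does early stopping improve only on ridge, or on explicit regularization as such?

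The question needs a rule of comparison, since a penalty that is finite only at the true coefficient vector cannot be beaten. Gradient descent behaves identically in all orthonormal coordinate systems. We therefore let the penalty know everything about the problem *except the orthonormal basis in which the features are presented*. This differs from placing a spherical prior on the signal. The signal and the features rotate together, so their alignment is preserved, and ridge can be far from optimal among all estimators. We show that it is nevertheless essentially optimal among penalized ones.

**Summary of Contributions.** We establish the following.

- For any data and any penalty, the penalized estimator in a random basis is dominated by a mixture of ridge solutions. One mixture works for all signals and all quadratic losses (Theorem 1).

- For any design and any signal, under Gaussian noise, optimally stopped gradient flow has at most 1.69 times the basis-averaged risk of any penalized estimator, up to an additive term. This covers estimation and in-sample prediction (Theorem 2). For well-conditioned designs of large rank, it extends to penalties selected and tuned with knowledge of the truth (Theorem 3).

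- Every penalty saturates. When the feature covariance has eigenvalues $j^{-a}$, no penalty beats the ridge rate $n^{-2a/(2a+1)}$, however smooth the signal. For a spiked covariance, the gap to gradient flow is at least of order $\sqrt n/\log^2 n$, even under ideal tuning (Theorem 4).

- If the penalty may depend on the feature distribution, then some fixed quadratic penalty strictly dominates gradient flow at all signals and noise levels (Theorem 5).

Together these results locate the advantage of early stopping over explicit regularization: it adapts to an unknown feature distribution, and a fixed penalty cannot.

**Related Work.** Gradient descent and ridge were analyzed together as spectral filters by Yao et al. (2007) and Bauer et al. (2007). Saturation of the quadratic penalty is classical in inverse problems (Neubauer, 1997), and was proved for kernel ridge regression by Li et al. (2023). The closest instance-wise results are those of Ali et al. (2019) and Wu et al. (2026). The latter show, for designs with independent sub-Gaussian components, that gradient descent is within a constant factor of ridge in prediction risk and can be polynomially better. Paik et al. (2025) give parallel bounds for early stopping and penalization under more general losses. In each of these works the competing penalty is specified in advance.

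Several papers show that the output of a gradient method need not be described by a norm, or by any regularizer in a broad class (Dauber et al., 2020; Razin and Cohen, 2020; Vardi and Shamir, 2021). Sekhari et al. (2021) obtain a statistical separation: for any regularizer, they construct a stochastic convex problem that stochastic gradient descent learns and regularized empirical risk minimization does not. Our separation holds in ordinary Gaussian linear regression, and it comes with a comparison valid for every design.

Random rotations are known to produce ridge-like behavior for particular estimators. For random projections, see Thanei et al. (2017) and LeJeune et al. (2024). For quadratic penalties, the large-dimensional limit is governed by subordination in free probability (Biane, 1998). For separable convex penalties, a ridge step appears in the asymptotic theory of rotationally invariant designs (Rangan et al., 2019; Gerbelot et al., 2020). We are not aware of an earlier result that is exact in finite samples and covers all penalties.

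**Outline.** Section 2 sets up the estimators and risks. Section 3 proves the reduction to ridge, and Section 4 derives relative risk bounds from it. Section 5 treats saturation, Section 6 gives the converse, and Section 7 lists what remains open. The longer proofs are in the supplement.

## 2 PRELIMINARIES

### 2.1 Least Squares, Gradient Flow, and Penalties

Given $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$, write
$$
L(\beta)=\frac1{2n}\|y-X\beta\|_2^2,\qquad \hat\Sigma=\frac{X^TX}{n},\qquad b=\frac{X^Ty}{n},
$$
so that $\nabla L(\beta)=\hat\Sigma\beta-b$. Let $d\ge1$ be the rank of $X$. Let $s_1\ge\dots\ge s_d>0$ be the nonzero eigenvalues of $\hat\Sigma$, with orthonormal eigenvectors $v_1,\dots,v_d$. Let $\Pi$ be the projection onto their span, the row space of $X$. Gradient flow on $L$ from the origin, and ridge regression, are
$$
\hat\beta^{\rm gf}(t)=\hat\Sigma^+(I-e^{-t\hat\Sigma})b,\qquad \hat\beta^{\rm ridge}(\lambda)=(\hat\Sigma+\lambda I)^{-1}b .
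$$
We will also need negative and infinite values of $\lambda$, so we define the *ridge curve*
$$
\mathcal C=\{0\}\cup\{\beta:\ \Pi\beta=\beta,\ (\hat\Sigma+\lambda I)\beta=b\ \text{ for some }\lambda\in\mathbb R\}.
$$

A *penalty* is any Borel function $R:\mathbb R^p\to[0,\infty]$ that is finite somewhere. The penalized estimator is
$$
\hat\beta^R(X,y)\in\mathop{\rm argmin}_{z\in\mathbb R^p}\ \frac1{2n}\|y-Xz\|_2^2+R(z).\tag{1}
$$
We assume that minimizers exist and that ties are broken by a measurable function of $(X,y)$. Any multiplier is absorbed into $R$ until Section 4.2.

This definition includes least squares over an arbitrary constraint set. It also includes any model $z=f(\vartheta)$ trained to global optimality with a penalty on its parameters $\vartheta$, such as a linear network with weight decay.

### 2.2 Measures of Risk

Let $y=X\beta_0+\varepsilon$. For $W\succeq0$ write $\|v\|_W^2=v^TWv$ and
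$$
{\rm Risk}_W(\hat\beta)=\mathbb E\|\hat\beta(X,y)-\beta_0\|_W^2 .
$$
The choice $W=I$ gives estimation risk, and $W=\hat\Sigma$ gives in-sample prediction risk. The choice $W=\Sigma$, the covariance of a test point, gives out-of-sample prediction risk. The design is fixed in Sections 3 and 4. It is random in Sections 5 and 6, where expectations also average over it.

An orthogonal change of basis $U$ turns $(X,\beta_0,W)$ into $(XU,U^T\beta_0,U^TWU)$ and leaves $y$ unchanged. Throughout, $U$ is Haar distributed on the orthogonal group and independent of $(X,y)$. We map the estimate back to the original coordinates and define the *basis-averaged risk*:
$$
B=U\hat\beta(XU,y),\qquad \overline{\rm Risk}_W(\hat\beta)=\mathbb E\|B-\beta_0\|_W^2.\tag{2}
$$
For gradient flow and ridge, $B$ does not depend on $U$, so $\overline{\rm Risk}_W={\rm Risk}_W$. For any estimator, a lower bound on (2) holds in at least one basis. It therefore also bounds the worst-case risk over any rotation-invariant class containing the problem.

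We use the following result.

**Fact** (Ali et al., 2019, Theorem 1). *Let $X$ be fixed, $\mathbb E\varepsilon=0$, ${\rm Cov}(\varepsilon)=\sigma^2I$, and $W\in\{I,\hat\Sigma\}$. For all $\beta_0$ and $t>0$,*
$$
{\rm Risk}_W(\hat\beta^{\rm gf}(t))\le1.6862\cdot{\rm Risk}_W(\hat\beta^{\rm ridge}(1/t)).\tag{3}
$$

## 3 REDUCTION TO RIDGE

In this section $X$, $y$ and $R$ are fixed and arbitrary, $B=U\hat\beta^R(XU,y)$, and expectations are over $U$ alone.

### 3.1 A Symmetry Identity

On the ridge curve, $\beta=0$ or $\nabla L(\beta)=-\lambda\beta$. Hence
$$
\langle\nabla L(\beta),A\beta\rangle=0\quad\text{for all }\beta\in\mathcal C\text{ and all antisymmetric }A.\tag{4}
$$
Every penalized estimator satisfies the same equations on average.

**Lemma 1.** *The vector $\Pi B$ is bounded, and $\mathbb E\langle\nabla L(B),AB\rangle=0$ for every antisymmetric $A$ with $A=\Pi A\Pi$.*

*Proof.* Let $\Phi(U)=\inf_z\{L(Uz)+R(z)\}$ be the optimal value of (1) for the design $XU$. It is an infimum of continuous functions of $U$, hence measurable. It is nonnegative, and it is bounded above, as we see by fixing one $z$ with $R(z)<\infty$. Since $L(B)\le\Phi(U)$, the vector $\Pi B$ is bounded.

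Let $O=e^{\alpha A}$ with $\alpha\in\mathbb R$. Using the minimizer for $U$ as a candidate for $OU$ gives
$$
\Phi(OU)\le\Phi(U)+L(OB)-L(B).
$$
As $OU$ and $U$ have the same law, $\mathbb E L(e^{\alpha A}B)\ge\mathbb EL(B)$ for all $\alpha$. The left side depends on $B$ only through the bounded vector $\Pi B$, so we can differentiate under the expectation. The derivative at $\alpha=0$ must vanish, which is the claim. ∎

### 3.2 The Ridge Mixture

Lemma 1 constrains only the first two moments of $B$, but these are all that a quadratic loss depends on.

**Theorem 1.** *For any $X$, $y$ and penalty $R$, there is a random vector $B'$, supported on at most $d+1$ points of the ridge curve $\mathcal C$, such that*
$$
\mathbb EB'=\mathbb E\,\Pi B,\qquad {\rm Cov}(B')\preceq{\rm Cov}(\Pi B).
$$
*Moreover, for all $\beta_0\in\mathbb R^p$ and all $W\succeq0$,*
$$
\mathbb E\|B-\beta_0\|_W^2\ \ge\ \mathbb E\|B'-\beta_0\|_W^2\ \ge\ \inf_{\beta\in\mathcal C}\|\beta-\beta_0\|_W^2.\tag{5}
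$$

*Proof.* Put $B_i=v_i^TB$ and $b_i=v_i^Tb$. Regard $B_i$ and $G_i=b_i-s_iB_i$ as elements of the space of square-integrable functions of $U$, with inner product $(f,g)=\mathbb E[fg]$. Lemma 1 with $A=v_iv_j^T-v_jv_i^T$ gives
$$
(G_i,B_j)=(B_i,G_j),\qquad i,j=1,\dots,d.\tag{6}
$$

Let $\mathcal D={\rm span}\{B_1,\dots,B_d\}$, and let $P$ be the orthogonal projection onto $\mathcal D$. Define a linear map $T:\mathcal D\to\mathcal D$ by $TB_i=PG_i$. This is well defined: if $\sum_ic_iB_i=0$, then (6) shows that $\sum_ic_iG_i$ is orthogonal to $\mathcal D$. By (6) again, $T$ is symmetric. So $\mathcal D$ has an orthonormal basis $\xi_1,\dots,\xi_k$, with $k\le d$, such that $T\xi_l=\lambda_l\xi_l$ for real numbers $\lambda_l$.

Set $a_l=\mathbb E\xi_l$ and $z_l=\mathbb E[\xi_l\,\Pi B]$. Then
$$
\lambda_l(B_i,\xi_l)=(TB_i,\xi_l)=(G_i,\xi_l)=a_lb_i-s_i(B_i,\xi_l),
$$
which says that
$$
(\hat\Sigma+\lambda_lI)z_l=a_lb .
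$$
Thus $z_l/a_l\in\mathcal C$ whenever $a_l\ne0$. Bessel's inequality for the constant function 1 gives $\sum_la_l^2\le1$. Let $B'$ equal $z_l/a_l$ with probability $a_l^2$, and equal $0$ with the remaining probability. Since $\Pi B=\sum_l\xi_lz_l$,
$$
\mathbb E\,\Pi B=\sum_la_lz_l=\mathbb EB',\qquad
\mathbb E[\Pi BB^T\Pi]=\sum_lz_lz_l^T\succeq\sum_{l:\,a_l\ne0}z_lz_l^T=\mathbb E[B'B'^T].
$$
This proves the first claim, and it proves (5) with $\Pi B$ in place of $B$.

Finally, let $J=2\Pi-I$. This matrix is orthogonal and $XJ=X$, so replacing $U$ by $JU$ replaces $B$ by $JB$. Hence $JB$ and $B$ have the same law. As $\Pi B=(B+JB)/2$, convexity gives $\mathbb E\|\Pi B-\beta_0\|_W^2\le\mathbb E\|B-\beta_0\|_W^2$. ∎

**Remark 1.** The theorem holds for each $(X,y)$ separately. So $R$ may depend on anything that is unchanged by the rotation, including $y$, the Gram matrix $XX^T$, and independent randomness.

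**Remark 2.** As an example, let $d=p=2$ and let $R$ constrain $z$ to the first coordinate axis. Then $B$ is least squares along a random line. Direct integration shows that $\mathbb EB$ is the ridge solution at $\lambda=\sqrt{s_1s_2}$, and that $B_1$ and $B_2$ are uncorrelated, in agreement with (6).

**Remark 3.** Differentiating Haar invariance is a standard device in random matrix theory. Building a symmetric operator from a relation like (6) goes back to the operator proof of Löwner's theorem (Korányi, 1956). Here the first device is applied to the optimal value of (1), so the penalty is never differentiated.

## 4 RELATIVE RISK BOUNDS

In this section $X$ is fixed, $\varepsilon\sim N(0,\sigma^2I)$, and $W\in\{I,\hat\Sigma\}$. Define
$$
r_*=\inf_{\lambda>0}{\rm Risk}_W(\hat\beta^{\rm ridge}(\lambda)),\qquad
\tau^2=\begin{cases}\sigma^2/n,&W=\hat\Sigma,\\ \sigma^2/(ns_d),&W=I.\end{cases}
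$$
Thus $\tau^2$ is the largest contribution of a single direction to the variance of least squares.

### 4.1 Fixed Penalties

The infimum in (5) allows $\lambda$ to be negative and to depend on the noise. We first show that neither freedom gains much.

Let $\eta=X^T\varepsilon/n$, and put $\eta_i=v_i^T\eta$, $\beta_{0i}=v_i^T\beta_0$ and $w_i=v_i^TWv_i$. For $\lambda\in\mathbb R$, define
$$
F(\lambda)=\|(I-\Pi)\beta_0\|_W^2+\sum_{i=1}^dw_i\frac{(\eta_i-\lambda\beta_{0i})^2}{(s_i+|\lambda|)^2},\qquad F_*=\inf_{\lambda\in\mathbb R}F(\lambda).
$$
For $\lambda>0$, $F(\lambda)$ is the loss of ridge. The next lemma is in the spirit of Kneip's (1994) bounds for ordered smoothers, and is proved in the supplement.

**Lemma 2.** *We have $\mathbb E(r_*-F_*)_+\le17\,\tau\sqrt{r_*}$.*

**Theorem 2.** *For every $X$, every $\beta_0$, and every penalty $R$, the following hold for both estimation risk and in-sample prediction risk.*

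*(a) $\ \sqrt{r_*}\le\overline{\rm Risk}_W(\hat\beta^R)^{1/2}+17\tau$.*

*(b) $\ \inf_{t\ge0}{\rm Risk}_W(\hat\beta^{\rm gf}(t))\le1.6862\,\big(\overline{\rm Risk}_W(\hat\beta^R)^{1/2}+17\tau\big)^2$.*

*Proof.* A point $\beta\in\mathcal C$ with parameter $\lambda$ satisfies $(s_i+\lambda)(v_i^T\beta-\beta_{0i})=\eta_i-\lambda\beta_{0i}$. Since $|s_i+\lambda|\le s_i+|\lambda|$, its loss is at least $F(\lambda)$. The loss of $\beta=0$ is $\lim_{\lambda\to\infty}F(\lambda)$. Applying Theorem 1 conditionally on $y$, and then Lemma 2, gives
$$
\overline{\rm Risk}_W(\hat\beta^R)\ge\mathbb EF_*\ge r_*-17\tau\sqrt{r_*}.
$$
If $\sqrt{r_*}\ge17\tau$, the right side is at least $(\sqrt{r_*}-17\tau)^2$. Otherwise part (a) is trivial. Part (b) follows from part (a) and (3). ∎

**Remark 4.** Whenever $r_*/\tau^2\to\infty$, part (a) says that ridge is the best penalty with leading constant one. For in-sample risk, this covers every problem on which ridge converges more slowly than $\sigma^2/n$.

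Some additive term is necessary. If $p=1$ and $R$ constrains $z$ to $\{\pm\beta_0\}$, then the risk of $\hat\beta^R$ tends to zero as $|\beta_0|\to\infty$. The optimal risks of ridge and gradient flow tend to $\tau^2$.

### 4.2 Tuned Penalties

In practice a multiplier is chosen after fitting, and the choice may depend on the basis. We now allow the strongest possible form of tuning.

Say that $z$ lies on the *path* of $R$, for the data $(XU,y)$, if
$$
R(z')\le R(z)\quad\Longrightarrow\quad L(Uz')\ge L(Uz).
$$
The path contains all solutions of (1) with penalty $\lambda R$, for all $\lambda>0$. It also contains all least squares solutions under a constraint $R\le a$.

An estimator is *tuned over $K$ penalties* $R_1,\dots,R_K$ if it returns a point $\hat z$ on one of their paths. The choice may be any measurable function of $(X,y,U)$, and it may use $\beta_0$. We put $B=U\hat z$ and define $\overline{\rm Risk}_W$ as in (2).

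The next lemma replaces Lemma 1. It says that a whole path is unlikely to enter a region where (4) fails by a margin.

**Lemma 3.** *Fix $X$, $y$ and $R$, with $d\ge3$. Let $A=\Pi A\Pi$ be antisymmetric with $\|A\|_{\rm op}\le1$. Let $S$ be a Borel set and $D,G,\gamma>0$ numbers such that, for all $\beta\in S$,*
$$
\|\Pi\beta\|_2\le D,\qquad\|\nabla L(\beta)\|_2\le G,\qquad\langle\nabla L(\beta),A\beta\rangle\le-\gamma .
$$
*Put $\delta=\gamma^2/\{16GD(GD+s_1D^2)\}$. Then for every measurable $B=B(U)$,*
$$
\mathbb P\big(B\in S\text{ and }U^TB\text{ is on the path of }R\big)\le\frac4\delta\exp\Big(-\frac{(d-2)\delta^2}{96}\Big).
$$

This yields a tuned version of Theorem 2 for well-conditioned designs. Both proofs are in the supplement.

**Theorem 3.** *Suppose that $1/C\le s_d\le s_1\le C$, $\|\beta_0\|_2\le C$ and $\sigma\le C$. Let $W=\hat\Sigma$, or let $W=I$ and $d=p$. For each $\epsilon>0$ there are $c,d_0>0$, depending only on $C$ and $\epsilon$, with the following property. If $d\ge d_0$, then every estimator $\hat\beta$ tuned over at most $e^{cd}$ penalties satisfies $\overline{\rm Risk}_W(\hat\beta)\ge r_*-\epsilon$. Consequently,*
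$$
\inf_{t\ge0}{\rm Risk}_W(\hat\beta^{\rm gf}(t))\le1.6862\,\big(\overline{\rm Risk}_W(\hat\beta)+\epsilon\big).
$$

## 5 SATURATION OF EVERY PENALTY

We next show that gradient flow can be polynomially better than every penalty. Let $p=n$, let the rows of $X$ be independent $N(0,\Sigma)$ vectors, and let
$$
y=Xe_1+\varepsilon,\qquad \varepsilon\sim N(0,I)\ \text{independent of }X.
$$
We consider a power-law covariance with exponent $a>1$, and a spiked covariance:
$$
\Sigma_{\rm pow}={\rm diag}(1,2^{-a},\dots,n^{-a}),\qquad\Sigma_{\rm spike}={\rm diag}(1,n^{-1/2},\dots,n^{-1/2}).
$$
In both cases the signal $\beta_0=e_1$ is the top eigenvector, and the signal-to-noise ratio is one.

**Theorem 4.** *There are constants $c,C>0$, depending at most on $a$, such that the following hold for $n\ge C$.*

*(a) For both covariances, ${\rm Risk}_\Sigma(\hat\beta^{\rm gf}(\log n))\le C(\log n)^2/n$.*

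*(b) For $\Sigma_{\rm pow}$, every penalty $R$ has $\overline{\rm Risk}_\Sigma(\hat\beta^R)\ge c\,n^{-2a/(2a+1)}$.*

*(c) For $\Sigma_{\rm spike}$, every estimator tuned over at most $e^{c\sqrt n}$ penalties has $\|B-\beta_0\|_\Sigma^2\ge c\,n^{-1/2}$ with probability at least $1-Ce^{-c\sqrt n}$.*

The lower bounds rest on one observation. Any accurate estimate can reduce its training error by rotating toward the noise in the weak directions. The next lemma makes this precise.

**Lemma 4.** *Let $\Sigma={\rm diag}(\mu_1,\dots,\mu_n)$ with $0<\mu_j\le\mu_1=1$. Suppose that $s\le\mu_j\le Hs$ on a set $\mathcal J\subseteq\{2,\dots,n\}$ of size $m$, where $0<s\le\sqrt{m/n}$. Put*
$$
\rho^2=s\sqrt{m/n},\qquad\kappa=\sqrt{ms/n},\qquad c_0=\frac1{40\sqrt H},\qquad S=\{\beta:\|\beta-e_1\|_\Sigma\le c_0\rho\}.
$$
*With probability at least $1-C_1e^{-c_1\min(m,\,n\rho^2)}$, where $c_1,C_1>0$ depend only on $H$, the following hold. First, $s_1\le9$. Second, there is an antisymmetric $A$ with $\|A\|_{\rm op}=1$ such that*
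$$
\langle\nabla L(\beta),A\beta\rangle\le-\kappa/4\quad\text{for all }\beta\in S.
$$
*Third, if $H=1$ and $m=n-1$, then $\|\beta\|_2\le2$ and $\|\nabla L(\beta)\|_2\le3\rho$ on $S$.*

Lemma 4 and part (a) of the theorem are proved in the supplement.

*Proof of Theorem 4, parts (b) and (c).* For part (b), take $m=\lceil n^{1/(2a+1)}\rceil$, $\mathcal J=\{m+1,\dots,2m\}$, $s=(2m)^{-a}$ and $H=2^a$. Then $s\le\sqrt{m/n}$ and $\rho^2\asymp n^{-2a/(2a+1)}$. For large $n$, the event of Lemma 4 has probability at least $1/2$. On this event, (4) shows that the ridge curve does not meet $S$. Theorem 1, applied conditionally on $(X,y)$, gives $\overline{\rm Risk}_\Sigma(\hat\beta^R)\ge c_0^2\rho^2/2$.

For part (c), take $m=n-1$, $s=n^{-1/2}$ and $H=1$, so that $\rho\asymp\kappa\asymp n^{-1/4}$. The event of Lemma 4 fails with probability at most $Ce^{-c\sqrt n}$, and $d=n$ almost surely. On this event, apply Lemma 3 with $D=2$, $G=3\rho$ and $\gamma=\kappa/4$. Then $\delta\ge c'n^{-1/4}$ for a universal $c'>0$.

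So for each penalty, the probability that the selected point is on its path and $B\in S$ is at most $C'e^{-c''\sqrt n}$, with $C',c''$ universal. A union bound over the penalties, with $c\le c''/2$, finishes the proof. ∎

**Remark 5.** The exponent in part (b) is the familiar best rate for ridge (Caponnetto and De Vito, 2007; Li et al., 2023). The usual source condition $\|\Sigma^{1/2-r}\beta_0\|_2\le1$ is rotation invariant, and our signal satisfies it for every $r$. The minimax rate under this condition is $n^{-2ar/(2ar+1)}$, and early stopping attains it (see Wu et al., 2026). Part (b) shows that for $r>1$, no penalty attains it when the eigenvectors of $\Sigma$ are unknown. This holds even if the penalty depends on $n$, $a$ and $r$.

## 6 PENALTIES THAT KNOW THE FEATURE DISTRIBUTION

So far the penalty has not known how the feature distribution is oriented. With this knowledge, and none about the signal, the comparison reverses.

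**Theorem 5.** *Let $X$ have a density on $\mathbb R^{n\times p}$, and suppose that $\mathbb E(\varepsilon\mid X)=0$ and ${\rm Cov}(\varepsilon\mid X)=\sigma^2I$. Fix $\Sigma\succ0$ and $t>0$. There are a nonrandom $Q\succ0$ and a number $\varrho<1$, depending only on $\Sigma$, $t$ and the law of $X$, such that $R(z)=z^TQz$ satisfies*
$$
{\rm Risk}_\Sigma(\hat\beta^R)\le\varrho\cdot{\rm Risk}_\Sigma(\hat\beta^{\rm gf}(t))\qquad\text{for all }\beta_0\in\mathbb R^p\text{ and all }\sigma\ge0.
$$

The proof, in the supplement, adapts the classical complete class argument for linear estimators (Rao, 1976; LaMotte, 1982) to a random design.

**Remark 6.** Ali et al. (2019) observed that gradient flow is a Bayes estimator for each fixed $X$, and hence admissible. Their prior depends on $X$. Theorem 5 shows that gradient flow becomes inadmissible, at every stopping time, once the risk is averaged over $X$. This is an ancillarity paradox of the kind found by Brown (1990).

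## 7 DISCUSSION

When the basis is unknown, the whole class of penalized least squares estimators reduces to ridge. The factor 1.69 and the saturation gap are therefore statements about explicit regularization in general. When the feature distribution is known, a quadratic penalty does strictly better than gradient flow.

None of this says that the lasso cannot beat gradient descent in a particular basis. It can, when the signal is sparse in that basis (see Ng, 2004). Theorem 1 shows that gains over the ridge curve in some bases are always offset in others.

Three questions remain open. First, Theorem 1 covers out-of-sample loss, but we have not proved a constant-factor comparison with gradient flow for that loss. This would require controlling negative values of $\lambda$ when $\Sigma$ and $\hat\Sigma$ do not commute. Second, we do not know whether Theorem 3 needs its conditioning assumption. Third, the proof of Lemma 1 uses little about the loss, while the mixture representation uses that $\nabla L$ is affine. An analogue for logistic regression would need a new idea.

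## Supplementary Material

### S.1 Proof of Lemma 2

We may assume $r_*>0$. Put $c=r_*/2$, $\theta_i=\sqrt{w_i}\,\beta_{0i}$ and $\zeta_i=\sqrt{w_i}\,\eta_i/s_i$. The $\zeta_i$ are independent $N(0,\tau_i^2)$ variables, with $\tau_i^2=w_i\sigma^2/(ns_i)\le\tau^2$.

By continuity of $F$, it suffices to consider $\lambda\ne0$. Let $g_i=s_i/(s_i+|\lambda|)$ and $h_i=1-g_i$, and define
$$
\mathsf b=\sum_ih_i^2\theta_i^2,\qquad\mathsf v=\sum_ig_i^2\tau_i^2,\qquad M=\sum_ig_ih_i\theta_i\zeta_i,\qquad N=\sum_ig_i^2(\zeta_i^2-\tau_i^2).
$$
The risk of ridge at $|\lambda|$ is $r(\lambda)=\|(I-\Pi)\beta_0\|_W^2+\mathsf b+\mathsf v$. Expanding the squares in $F$ gives
$$
F(\lambda)=r(\lambda)+N-2\,{\rm sign}(\lambda)M .
$$

*The term $M$.* Let a prime denote differentiation in $u=\log|\lambda|$. Then $h_i'=g_ih_i$, $(g_ih_i)'=g_ih_i(g_i-h_i)$, and $\mathsf b'=2\sum_ig_ih_i^2\theta_i^2\ge0$. So both $\mathbb EM^2$ and $\mathbb E(M')^2$ are at most $\tau^2\mathsf b'/2$.

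Let $Z_1=\sup_u|M|/(\mathsf b+c)$. Since $M\to0$ as $u\to-\infty$, and $\mathsf b$ is nondecreasing,
$$
\mathbb EZ_1^2\le\int_{-\infty}^\infty\frac{2\,\mathbb E|MM'|}{(\mathsf b+c)^2}\,du\le\tau^2\int_{-\infty}^\infty\frac{\mathsf b'}{(\mathsf b+c)^2}\,du\le\frac{\tau^2}c .
$$

*The term $N$.* Let
$$
S_k=\sum_{i\le k}(\zeta_i^2-\tau_i^2),\qquad a_k=c+\sum_{i\le k}\tau_i^2,\qquad Y_k=\sum_{i\le k}\frac{\zeta_i^2-\tau_i^2}{a_i}.
$$
Then $Y_k$ is a martingale, and
$$
\mathbb EY_d^2=\sum_i\frac{2\tau_i^4}{a_i^2}\le2\tau^2\sum_i\Big(\frac1{a_{i-1}}-\frac1{a_i}\Big)\le\frac{2\tau^2}c .
$$
Summation by parts gives $|S_k|\le a_kZ_2$, where $Z_2=2\max_k|Y_k|$. Doob's inequality gives $\mathbb EZ_2^2\le32\tau^2/c$. The $g_i$ are nonincreasing in $i$. So, with $g_{d+1}=0$,
$$
|N|=\Big|\sum_k(g_k^2-g_{k+1}^2)S_k\Big|\le Z_2\sum_k(g_k^2-g_{k+1}^2)a_k\le Z_2(\mathsf v+c).
$$

*Conclusion.* Let $Z=\max(2Z_1,Z_2)$, so that $\mathbb EZ\le6\tau/\sqrt c$. We have shown that $F(\lambda)\ge r(\lambda)-Z(r(\lambda)+2c)$ for all $\lambda\ne0$. If $Z\le1$, this gives $F_*\ge r_*-Z(r_*+2c)$. If $Z>1$, the same bound holds because $F_*\ge0$. Therefore
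$$
\mathbb E(r_*-F_*)_+\le2r_*\,\mathbb EZ\le12\sqrt2\,\tau\sqrt{r_*}\le17\tau\sqrt{r_*}.\qquad∎
$$

### S.2 Proof of Lemma 3

Let $\mathcal G\cong SO(d)$ be the group of rotations of the row space, extended by the identity on the null space of $X$. Write $U=U_1U_0$, where $U_1$ is Haar on $\mathcal G$ and $U_0$ is an independent Haar orthogonal matrix. We condition on $U_0$ throughout.

We use concentration on $SO(d)$ (Meckes, 2019, Theorem 5.17). If $f$ is 1-Lipschitz in the Frobenius norm, then
$$
\mathbb P(f\ge\mathbb Ef+x)\le e^{-(d-2)x^2/24}\qquad\text{for all }x>0.
$$
Suppose two sets are at distance at least $\delta$, and let $f$ be the distance to the first. Apply the inequality to $f$ if $\mathbb Ef\le\delta/2$, and to $-f$ otherwise. This shows that one of the two sets has probability at most $e^{-(d-2)\delta^2/96}$.

*Step 1: rotations that lower the training error.* We may assume $S$ is nonempty, so that $\gamma\le GD$. Put $M=GD+s_1D^2$, $\alpha=\gamma/(4M)$ and $O=e^{\alpha A}\in\mathcal G$. Then $\delta=\alpha\gamma/(4GD)\le\alpha/4<1$. Also $\|O-I\|_{\rm op}\le\alpha$ and $\|O-I-\alpha A\|_{\rm op}\le\alpha^2/2$.

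For $\beta\in S$ and $O'\in\mathcal G$ with $\|O'-O\|_{\rm op}\le\delta$, expanding the quadratic $L$ gives
$$
\begin{aligned}
L(O'\beta)-L(\beta)&\le-\alpha\gamma+GD\Big(\frac{\alpha^2}2+\delta\Big)+\frac{s_1D^2}2(\alpha+\delta)^2\\
&\le-\alpha\gamma+M\alpha^2+GD\delta=-2GD\delta .
\end{aligned}\tag{S.1}
$$

*Step 2: ordering the penalty values.* By convexity, $L$ varies by at most $2GD$ on $S$. Split $S$ into at most $1/\delta+1\le2/\delta$ Borel pieces, so that two values of $L$ on the same piece differ by less than $2GD\delta$. Fix one piece. Let $E$ be the set of $U$ for which $B(U)$ is in this piece and $z(U)=U^TB(U)$ is on the path of $R$.

Suppose $U,U'\in E$ and $\|U'-OU\|_F\le\delta$. Applying (S.1) with $O'=U'U^T$ gives
$$
L(U'z(U))\le L(B(U))-2GD\delta<L(B(U'))=L(U'z(U')).
$$
Since $z(U')$ is on the path for the design $XU'$, this forces
$$
R(z(U))>R(z(U')).\tag{S.2}
$$

*Step 3: splitting at the median.* Assume $\mathbb P(E)>0$, and take a median of $R(z(U))$ conditional on $E$. Let $E_-$ and $E_+$ be the subsets of $E$ on which $R(z(U))$ is at most, and at least, this median. Each has probability at least $\mathbb P(E)/2$.

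By (S.2), the sets $OE_-$ and $E_+$ are at distance at least $\delta$. Since $\mathbb P(OE_-)=\mathbb P(E_-)$, we get $\mathbb P(E)\le2e^{-(d-2)\delta^2/96}$. Summing over the pieces completes the proof. ∎

### S.3 Proof of Theorem 3

Here a "constant" depends only on $C$ and $\epsilon$. Let $\theta=\Pi\beta_0$. In both cases of the theorem $W=\Pi W\Pi$. So the first term in $F$ vanishes, and $\|\beta-\beta_0\|_W=\|\Pi\beta-\theta\|_W$ for all $\beta$. Matrix inverses below are taken on the row space.

We have $\mathbb E\|\eta\|_2^2=\sigma^2{\rm tr}(\hat\Sigma)/n\le C^3$. So $\|\eta\|_2$ is at most a constant with probability at least $1-\epsilon$. Condition on such a value of $y$, and consider
$$
\mathcal S=\{\beta:\|\Pi\beta-\theta\|_W^2\le F_*-\epsilon\}.
$$
We will cover $\mathcal S$ by a constant number of sets to which Lemma 3 applies.

Let $u=W\theta$. Since $F_*\le\|\theta\|_W^2$, every $\beta\in\mathcal S$ has $\langle u,\beta\rangle\ge\epsilon/2$ and $\|\Pi\beta\|_W\le2\|\theta\|_W$. Hence $\|\Pi\beta\|_2$ and $\|\nabla L(\beta)\|_2$ are bounded by constants on $\mathcal S$. So is the absolute value of
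$$
\lambda(\beta)=-\frac{\langle\nabla L(\beta),u\rangle}{\langle u,\beta\rangle}.
$$

For $\lambda\in\mathbb R$, define
$$
q_\lambda=W(\hat\Sigma+|\lambda|I)^{-2}(\eta-\lambda\theta),\qquad A_\lambda=q_\lambda u^T-uq_\lambda^T .
$$
Take $\beta\in\mathcal S$, and put $\lambda=\lambda(\beta)$ and $\Delta=\Pi\beta-\theta$. Then
$$
\langle\nabla L(\beta),A_\lambda\beta\rangle=\langle u,\beta\rangle\,\big\langle(\hat\Sigma+\lambda I)\Delta-(\eta-\lambda\theta),\ q_\lambda\big\rangle .
$$
By Cauchy–Schwarz and $|s_i+\lambda|\le s_i+|\lambda|$, the second factor is at most
$$
\|\Delta\|_W\sqrt{F(\lambda)}-F(\lambda)\le\tfrac12\big(\|\Delta\|_W^2-F(\lambda)\big)\le-\epsilon/2 .
$$
Therefore $\langle\nabla L(\beta),A_{\lambda(\beta)}\beta\rangle\le-\epsilon^2/4$.

On the relevant bounded range, $\lambda\mapsto A_\lambda$ has operator norm and Lipschitz constant bounded by constants. So there is a grid of constant size such that each $\beta\in\mathcal S$ satisfies $\langle\nabla L(\beta),A_\lambda\beta\rangle\le-\epsilon^2/8$ at some grid point $\lambda$.

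Apply Lemma 3 for each grid point and each of the $K$ penalties, after dividing $A_\lambda$ by a constant. This gives $\mathbb P(B\in\mathcal S\mid y)\le KC'e^{-c'd}$ for constants $C',c'>0$. Take $c=c'/2$, so that this bound is at most $C'e^{-cd}$.

We have shown that the loss is at least $F_*-\epsilon$, except with probability $\epsilon+C'e^{-cd}$. By Lemma 2,
$$
\overline{\rm Risk}_W(\hat\beta)\ge r_*-17\tau\sqrt{r_*}-\epsilon-r_*(\epsilon+C'e^{-cd}).
$$
Here $r_*\le\|\theta\|_W^2\le C^3$ and $\tau^2\le C^3/d$. Taking $d$ large and rescaling $\epsilon$ proves the first claim. The second follows from (3). ∎

### S.4 Proof of Lemma 4

Write $X=Z\Sigma^{1/2}$, where $Z$ is an $n\times n$ standard Gaussian matrix. By Davidson and Szarek (2001),
$$
\mathbb P(\|Z\|_{\rm op}>2\sqrt n+x)\le e^{-x^2/2}\qquad\text{for all }x>0.\tag{S.3}
$$
Given $\varepsilon$, the vector $\eta=X^T\varepsilon/n$ is $N(0,\|\varepsilon\|_2^2\Sigma/n^2)$. Let $\eta_{\mathcal J}$ be $\eta$ with its coordinates outside $\mathcal J$ set to zero. By (S.3) and standard Gaussian and chi-squared tail bounds, with the stated probability,
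$$
\hat\Sigma\preceq9\Sigma,\qquad\kappa/2\le\|\eta_{\mathcal J}\|_2\le2\sqrt H\kappa,\qquad|e_1^T\eta|\le c_0\rho .
$$
We work on this event. In particular, $s_1\le9$.

Let $w=\eta_{\mathcal J}/\|\eta_{\mathcal J}\|_2$ and $A=we_1^T-e_1w^T$. Note that $s\le\rho\le1$ and $\kappa=\rho^2/\sqrt s\ge\sqrt s\,\rho$.

Take $\beta\in S$ and put $\Delta=\beta-e_1$. Then $\nabla L(\beta)=\hat\Sigma\Delta-\eta$, and $|v^T\hat\Sigma\Delta|\le9c_0\rho\|v\|_\Sigma$ for every vector $v$. It follows that
$$
\langle\nabla L(\beta),w\rangle\le9c_0\rho\sqrt{Hs}-\frac\kappa2\le-\frac{11}{40}\kappa,\qquad|\langle\nabla L(\beta),e_1\rangle|\le10c_0\rho .
$$
Also $e_1^T\beta\ge39/40$ and $|w^T\beta|=|w^T\Delta|\le c_0\rho/\sqrt s$. Hence
$$
\langle\nabla L(\beta),A\beta\rangle=\langle\nabla L(\beta),w\rangle\,e_1^T\beta-\langle\nabla L(\beta),e_1\rangle\,w^T\beta\le-\frac{11}{40}\cdot\frac{39}{40}\,\kappa+10c_0^2\kappa\le-\frac\kappa4 .
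$$

Finally, suppose $H=1$ and $m=n-1$. Then $\Sigma\succeq sI$ and $\kappa\le\rho\le\sqrt s$. So $\|\Delta\|_2\le c_0$, and $\|\nabla L(\beta)\|_2\le10c_0\rho+2\kappa\le3\rho$. ∎

### S.5 Proof of Theorem 4, Part (a)

Both covariances satisfy $\Sigma\preceq I$ and ${\rm tr}(\Sigma^2)\le2$. The bias-variance decomposition is
$$
{\rm Risk}_\Sigma(\hat\beta^{\rm gf}(t))=\mathbb E\|e^{-t\hat\Sigma}e_1\|_\Sigma^2+\frac1n\,\mathbb E\,{\rm tr}\big[\hat\Sigma^+(I-e^{-t\hat\Sigma})^2\Sigma\big].
$$
Since $1-e^{-x}\le x$, the variance term is at most $t^2\,\mathbb E\,{\rm tr}(\hat\Sigma\Sigma)/n\le2t^2/n$.

For the bias, let $v=(\hat\Sigma-I)e_1$. Differentiating $x\mapsto e^{-x}e^{-(t-x)\hat\Sigma}e_1$ gives
$$
e^{-t\hat\Sigma}e_1=e^{-t}e_1-\int_0^te^{-x}e^{-(t-x)\hat\Sigma}v\,dx .
$$
With $Z$ as in Section S.4, let $\omega=\|Z\|_{\rm op}^2/n$, so that $\hat\Sigma\preceq\omega\Sigma\preceq\omega I$. For $0\le x\le t$,
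$$
\|(I-e^{-x\hat\Sigma})v\|_\Sigma\le t\|\hat\Sigma v\|_2\le t\sqrt\omega\,\|v\|_{\hat\Sigma}\le t\omega\|v\|_\Sigma .
$$
Therefore $\|e^{-t\hat\Sigma}e_1\|_\Sigma\le e^{-t}+(1+t\omega)\|v\|_\Sigma$.

Let $Z_j$ be the columns of $Z$ and $\mu_j$ the diagonal entries of $\Sigma$. Then
$$
\|v\|_\Sigma^2=\sum_j\mu_j^2\big(Z_j^TZ_1/n-1\{j=1\}\big)^2 .
$$
Each bracket is an average of $n$ independent centered variables with bounded fourth moments, so its fourth moment is $O(n^{-2})$. Minkowski's inequality gives $(\mathbb E\|v\|_\Sigma^4)^{1/2}=O(1/n)$, and (S.3) gives $\mathbb E\omega^4=O(1)$. By Cauchy–Schwarz, the bias term is $O(e^{-2t}+(1+t)^2/n)$. Setting $t=\log n$ completes the proof. ∎

### S.6 Proof of Theorem 5

Consider estimators $Hy$, where $H=H(X)\in\mathbb R^{p\times n}$ is measurable, and $H$ and $HX$ are bounded. Such an estimator has risk $\beta_0^TM_H\beta_0+\sigma^2m_H$, where
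$$
M_H=\mathbb E\big[(I-HX)^T\Sigma(I-HX)\big],\qquad m_H=\mathbb E\,{\rm tr}(H^T\Sigma H).
$$
Gradient flow has this form, with $HX=I-e^{-t\hat\Sigma}$. Call its pair $(M_0,m_0)$. Then $M_0\succ0$ and $m_0>0$. It suffices to find a quadratic penalty whose pair satisfies $M_H\preceq\varrho M_0$ and $m_H\le\varrho m_0$.

*Step 1: the Bayes risk.* For $\Gamma\succeq0$ and $\nu\ge0$, let
$$
\varphi(\Gamma,\nu)=\inf_H\,\{{\rm tr}(\Gamma M_H)+\nu m_H\}.
$$
This function is nonnegative, concave and upper semicontinuous. For fixed $X$, the quantity under the expectation is a convex quadratic in $H$. Since $\Sigma\succ0$, its stationarity condition is
$$
H(X\Gamma X^T+\nu I)=\Gamma X^T.\tag{S.4}
$$
If $\Gamma\succ0$ and $\nu>0$, the solution is $H=(X^TX+\nu\Gamma^{-1})^{-1}X^T$. This is the estimator (1) with $R(z)=z^TQz$ and $Q=\nu\Gamma^{-1}/(2n)$.

For this solution, $H$ and $HX$ are bounded in $X$, locally uniformly in $(\Gamma,\nu)$. By dominated convergence, $(M_H,m_H)$ is continuous in $(\Gamma,\nu)$. It is a supergradient of $\varphi$, so by continuity it is the gradient of $\varphi$.

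*Step 2: gradient flow is never Bayes.* The set
$$
\mathcal K=\{(\Gamma,\nu):\Gamma\succeq0,\ \nu\ge0,\ {\rm tr}(\Gamma M_0)+\nu m_0=1\}
$$
is compact, so $\varphi$ attains a maximum $\varrho_0\le1$ on it. Suppose that $\varrho_0=1$, attained at $(\Gamma,\nu)$. Then gradient flow attains the infimum defining $\varphi(\Gamma,\nu)$. Perturbing it by bounded, compactly supported functions of $X$ shows that it satisfies (S.4) almost surely. Multiplying (S.4) on the right by $X/n$ and rearranging gives
$$
\Gamma\hat\Sigma=\frac\nu n\big(e^{t\hat\Sigma}-I\big)\qquad\text{almost surely}.
$$

If $\nu=0$, then $X\Gamma=0$ almost surely. As $X$ has a density, this forces $\Gamma=0$, which contradicts $(\Gamma,\nu)\in\mathcal K$.

If $\nu>0$, then applying both sides to $v_1$ shows that $\nu(e^{ts_1}-1)/(ns_1)$ is an eigenvalue of the fixed matrix $\Gamma$. This expression is strictly increasing in $s_1$, so $s_1$ lies in a fixed finite set almost surely. This again contradicts the existence of a density. Hence $\varrho_0<1$.

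*Step 3: the dominating penalty.* For $\epsilon>0$, maximize $\varphi(\Gamma,\nu)+\epsilon(\log\det\Gamma+\log\nu)$ over $\mathcal K$. The maximum is attained at a point with $\Gamma\succ0$ and $\nu>0$. Let $H$ be the corresponding estimator from Step 1. For some Lagrange multiplier $\varrho$,
$$
M_H+\epsilon\Gamma^{-1}=\varrho M_0,\qquad m_H+\epsilon/\nu=\varrho m_0 .
$$
Thus $M_H\preceq\varrho M_0$ and $m_H\le\varrho m_0$. Pairing the two equations with $\Gamma$ and $\nu$, and adding, gives
$$
\varrho=\varphi(\Gamma,\nu)+\epsilon(p+1)\le\varrho_0+\epsilon(p+1).
$$
This is less than one for small $\epsilon$. ∎
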